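# The Exact Cost of Non U-Shaped Team Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A team of $b$ machines $[a,b]$-learns a class of languages if, on every text for a language in the class, at least $a$ members converge to a correct grammar. The team is non U-shaped if none of its members ever passes from a correct grammar to an incorrect one. Carlucci, Case, Jain and Stephan showed that $a$ additional members always suffice to make a team non U-shaped, and that an additional member is needed when $a=1$ and $b\ge2$. We determine the cost for all parameters in terms of ordinary team learning. Non U-shaped $[c,d]$-teams can replace all $[a,b]$-teams if and only if ordinary $[c,d]$-teams can replace all $[a,b]$-teams and ordinary $[c,d-2c]$-teams can replace all $[a,b-a]$-teams. It follows that the constraint is restrictive exactly when $a/b\le1/2$. We also show that the team size $a+b$, and even the success ratio $a/(a+b)$, is optimal whenever $b\ge a^2-a+2$. Some restriction on $b$ is necessary: for $2a<b<5a/2$ the optimal size is $3a$.

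## 1 Introduction and Motivation

A child who has been saying "went" may switch to "goed" for a while before recovering the correct form. Such a course of development is called *U-shaped*. In Gold's model of language learning [7] one can ask whether a learner loses power when it is forbidden to give up a correct conjecture. If it does, one can ask how much of some other resource makes up for the loss. We answer the second question when the resource is the number of machines in a team.

We first describe the setting informally. A *language* is a recursively enumerable set of natural numbers, and a *text* lists its elements in some order. A *learner* reads a text and keeps conjecturing grammars. It succeeds in the explanatory sense, **TxtEx**, if its conjectures converge to one correct grammar. In team learning, which goes back to Smith [11], several learners read the same text. The criterion $[a,b]\mathbf{TxtEx}$ asks that at least $a$ out of $b$ succeed. Jain and Sharma [8] showed that the power of such teams is not determined by the ratio $a/b$; for example, $[2,4]$-teams are stronger than $[1,2]$-teams.

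Baliga, Case, Merkle, Stephan and Wiehagen [2] proved that a single explanatory learner never needs to abandon a correct conjecture. Carlucci, Case, Jain and Stephan [3] introduced the criterion $[a,b]\mathbf{NUShTxtEx}$, which imposes this constraint on every member of a team, successful or not. Their Theorem 28 and Proposition 29 state that

$$[1,b]\mathbf{NUShTxtEx}\subset[1,b]\mathbf{TxtEx}\quad(b\ge2),\qquad [a,b]\mathbf{TxtEx}\subseteq[a,a+b]\mathbf{NUShTxtEx}.$$

To our knowledge these are the best bounds so far. They do not tell for which $a\ge2$ the constraint is restrictive. They also leave open whether a large team could avoid U-shapes with an arbitrarily small loss in success ratio.

Our main result, Theorem 2, says that $[a,b]\mathbf{TxtEx}\subseteq[c,d]\mathbf{NUShTxtEx}$ holds exactly when

$$[a,b]\mathbf{TxtEx}\subseteq[c,d]\mathbf{TxtEx}\quad\text{and}\quad[a,b-a]\mathbf{TxtEx}\subseteq[c,d-2c]\mathbf{TxtEx}.$$

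Here a team with fewer members than required successes learns only the empty class, so the second condition is void when $b<2a$.

The second condition has a simple interpretation. U-shapes can be removed for free if wrong conjectures can be enlarged to a set outside the class. The original team can prevent this by spending $a$ members on a largest language. The simulating team must then spend $c$ members on that language and reserve another $c$ for finite languages. What is left of the second team has to simulate what is left of the first.

The theorem has several explicit consequences. The constraint costs nothing above ratio $1/2$ and is restrictive at every ratio up to $1/2$. For $b\ge2$, no non U-shaped team with ratio above $1/(b+1)$ can replace all $[1,b]$-teams, however large it is. For each fixed $a$, the bound $a+b$ is optimal for all but finitely many $b$.

We use several earlier ideas. Spoiling a conjecture by enlarging it is the method of [2] and [3, Theorem 16]; see also Case and Kötzing [4]. Forcing a learner to retreat to a finite set, and then adding the abandoned conjecture to the class, comes from Fulk, Jain and Osherson [6]. Sorting languages by their least nonelements is taken from [2] and [3, Theorem 28].

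Two further ingredients make the bounds meet. A compactness argument divides every team learnable class into finitely many pieces of two simple kinds. A scheduling argument compresses any team of which only few members at a time conjecture proper supersets of the data. A different decomposition, for list identification, is given by Charikar, Pabbaraju and Tewari [5].

Section 2 contains the definitions and the statement of the main theorem. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 derives explicit team sizes, and Section 6 summarizes the results.

## 2 Preliminaries

We write $\mathbb N=\{0,1,\ldots\}$ and $B_n=\{x\in\mathbb N:x<n\}$. The symbol $\subset$ denotes proper inclusion, $\langle\cdot,\cdot\rangle$ is a recursive pairing function, and $K$ is the halting problem. The r.e. set with index $e$ is $W_e$, and $W_{e,s}\subseteq\{0,\ldots,s\}$ is the part enumerated in $s$ steps. The result of a terminating computation with oracle $K$ can be found recursively in the limit.

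A *sequence* is a finite string over $\mathbb N\cup\{\#\}$, where $\#$ is a pause symbol. Its *content* is the set of numbers in it. The set of sequences with content contained in $L$ is $\mathrm{seg}(L)$. We write $\sigma\subseteq\tau$ if $\tau$ extends $\sigma$. A *text* for $L$ is an infinite such string $T$ with content $L$, and $T[n]$ is its prefix of length $n$.

A *learner* is a total recursive map $\mathbf M$ from sequences to indices. It *identifies* $L$ if it converges to an index for $L$ on every text for $L$. It *abandons* $e$ on input $\eta x$ if $\mathbf M(\eta)=e\ne\mathbf M(\eta x)$. It is *conservative* [1] if it abandons $e$ only on inputs whose content is not contained in $W_e$.

A sequence $\sigma\in\mathrm{seg}(L)$ is *stabilizing* for $\mathbf M$ on $L$ if $\mathbf M(\tau)=\mathbf M(\sigma)$ for all extensions $\tau\in\mathrm{seg}(L)$. It is *locking* if in addition $W_{\mathbf M(\sigma)}=L$. If $\mathbf M$ identifies $L$, every stabilizing sequence on $L$ is locking.

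Given a finite list of learners and a sequence $\sigma$, we order the learners by *seniority at $\sigma$*. A learner is the more senior the earlier its last mind change along $\sigma$ took place. Learners without a mind change come first, and ties are broken by position in the list.

**Definition 1** [3,8,11] Let $1\le a\le b$. A team of $b$ learners *$[a,b]$-learns* $\mathcal L$ if, for every $L\in\mathcal L$ and every text for $L$, at least $a$ members converge to an index for $L$. It does so *non U-shapedly* if, on these texts, no member changes from an index for $L$ to an index for another set. The corresponding collections of classes are $[a,b]\mathbf{TxtEx}$ and $[a,b]\mathbf{NUShTxtEx}$.

For an integer $b<a$, possibly negative, $[a,b]\mathbf{TxtEx}$ contains only the empty class. We abbreviate $[a,b]\mathbf{TxtEx}\subseteq[c,d]\mathbf{TxtEx}$ by $(a,b)\preceq(c,d)$.

**Theorem 2** *Let $1\le a\le b$ and $1\le c\le d$. Then $[a,b]\mathbf{TxtEx}\subseteq[c,d]\mathbf{NUShTxtEx}$ if and only if*

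$$(a,b)\preceq(c,d)\quad\text{and}\quad(a,b-a)\preceq(c,d-2c).$$

The next two lemmas are standard tools of team learning; compare [8] and [3, Section 7]. We include proofs of the forms that we need.

**Lemma 3** *Suppose that $\mathbf M_1,\ldots,\mathbf M_b$ $[a,b]$-learn $\mathcal L$.*

(a) *For $L\in\mathcal L$, every sequence in $\mathrm{seg}(L)$ has an extension that is locking on $L$ for at least $a$ members.*

(b) *There are $b$ learners such that each $L\in\mathcal L$ is identified, from all its texts, by at least $a$ of them.*

**Proof.** (a) Call $\sigma\in\mathrm{seg}(L)$ *saturated* if no extension in $\mathrm{seg}(L)$ is stabilizing for more members than $\sigma$ is. The set of stabilized members only grows under extension, so saturated extensions exist.

A saturated $\sigma$ extends to a text for $L$ on which all unstabilized members diverge. To build it, alternate between appending the next symbol of a fixed text for $L$ and forcing a mind change of each such member. The team succeeds on this text, so $\sigma$ is locking for at least $a$ members.

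(b) Given $L$, let $\sigma_0$ be empty. Let $(\sigma_j,i_j)$ be the first pair, in a fixed enumeration, such that $\sigma_j\supseteq\sigma_{j-1}$, $i_j\notin\{i_1,\ldots,i_{j-1}\}$, and $\sigma_j$ is stabilizing for $\mathbf M_{i_j}$ on $L$. This process ends with some $\sigma_r$, $r\le b$, which is saturated. Thus at least $a$ of the numbers $\mathbf M_{i_j}(\sigma_j)$ are indices for $L$.

On input $T[n]$, imitate the process using $\mathrm{content}(T[n])$ for $L$, searching only the first $n$ pairs and testing only extensions of length at most $n$. For each fixed pair the test is eventually correct. By induction on $j\le r$, the approximation to $(\sigma_j,i_j)$ converges. The $j$-th new learner outputs its approximation to $\mathbf M_{i_j}(\sigma_j)$, or $0$ if there is none. ∎

The *region* $\mathcal R_n$ consists of all sets whose least nonelement is $n$. Every set other than $\mathbb N$ lies in exactly one region. Put

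$$L^{(n)}=B_n\cup\{n+1+2x:x\in L\}\cup\{n+2+2x:x\in\mathbb N\}$$

and $\mathcal C^{(n)}=\{L^{(n)}:L\in\mathcal C\}$. Each $L^{(n)}$ is infinite and lies in $\mathcal R_n$. Texts and indices can be translated between $L$ and $L^{(n)}$ in both directions, uniformly in $n$. So a team for $\mathcal C$ yields, uniformly in $n$, a team with the same parameters for $\mathcal C^{(n)}$, and conversely.

**Lemma 4** *If $b\ge a$ and $(a,b)\preceq(c,d)$, then $(a,b-a)\preceq(c,d-c)$ and $d\ge c\lfloor b/a\rfloor$.*

**Proof.** Let $\mathcal C\in[a,b-a]\mathbf{TxtEx}$. The class $\{\mathbb N\}\cup\bigcup_n\mathcal C^{(n)}$ is in $[a,b]\mathbf{TxtEx}$: let $a$ members conjecture $\mathbb N$, while the others find the region $n$ in the limit and run the team for $\mathcal C^{(n)}$.

Take a $[c,d]$-team for this class and a sequence $\sigma$ that is locking on $\mathbb N$ for $c$ of its members. Choose $n$ with $\mathrm{content}(\sigma)\subseteq B_n$. With $\sigma$ prefixed to their input, the other $d-c$ members provide $c$ successes on every text for a language in $\mathcal C^{(n)}$. Hence $\mathcal C\in[c,d-c]\mathbf{TxtEx}$.

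For $k=\lfloor b/a\rfloor$, iteration gives $(a,b-(k-1)a)\preceq(c,d-(k-1)c)$. The left criterion contains a nonempty class, so $d-(k-1)c\ge c$. ∎

## 3 Removing U-Shapes from a Team

We first divide a class according to finitely many membership bits. For $m\in\mathbb N$ and $P\subseteq B_m$, let

$$V_P=P\cup\{x:x\ge m\},\qquad \mathcal L_P=\{L\in\mathcal L:L\cap B_m=P\}.$$

Thus $V_P$ is the largest set that could belong to $\mathcal L_P$.

**Lemma 5** *For every $\mathcal L\in[a,b]\mathbf{TxtEx}$ there is an $m$ such that each $P\subseteq B_m$ satisfies at least one of the following.*

(A) *Some cofinite set $U\supseteq V_P$ is not in $\mathcal L$.*

(B) *$\mathcal L_P-\{V_P\}\in[a,b-a]\mathbf{TxtEx}$.*

**Proof.** Fix an $[a,b]$-team for $\mathcal L$. We assign to every $X\subseteq\mathbb N$ a neighbourhood $\mathcal N_X$ in Cantor space, defined by finitely many membership conditions.

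(Case 1) Some cofinite $U\supseteq X$ is not in $\mathcal L$. Put $\mathcal N_X=\{Y:Y\subseteq U\}$.

(Case 2) All cofinite supersets of $X$ are in $\mathcal L$.

We claim that $X$ is cofinite. Otherwise start with $X_0=\mathbb N$ and a sequence $\sigma_0$ that is locking on $X_0$ for some member. Obtain $X_{j+1}$ from $X_j$ by deleting one element outside $X\cup\mathrm{content}(\sigma_j)$. By Lemma 3(a), extend $\sigma_j$ to a sequence $\sigma_{j+1}$ that is locking on $X_{j+1}$ for some member. On input $\sigma_b$, the $b$ members then conjecture all the $b+1$ different sets $X_0,\ldots,X_b$, which is impossible.

So $X$ is cofinite and belongs to $\mathcal L$. Choose $\sigma$ locking on $X$ for $a$ members, and put

$$\mathcal N_X=\{Y:\mathrm{content}(\sigma)\subseteq Y\subseteq X\}.$$

These $a$ members fail on every text that starts with $\sigma$ and presents a set in $\mathcal N_X-\{X\}$. Prefixing $\sigma$ to the input of the other members shows that

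$$(\mathcal L\cap\mathcal N_X)-\{X\}\in[a,b-a]\mathbf{TxtEx}.$$

By compactness, finitely many of the neighbourhoods cover all subsets of $\mathbb N$. Choose $m$ above all numbers that occur in their membership conditions. Given $P\subseteq B_m$, take a neighbourhood $\mathcal N_X$ of this cover that contains $V_P$. Then $\mathcal L_P\subseteq\mathcal N_X$.

In Case 1 we obtain (A). In Case 2, $X\in\mathcal L_P$ implies $X\subseteq V_P\subseteq X$. Hence $\mathcal L_P-\{V_P\}\subseteq(\mathcal L\cap\mathcal N_X)-\{X\}$, which gives (B). ∎

The two kinds of pieces need different transformations of single learners. Part (a) below adapts the known conservative simulation on infinite languages [9,10], and part (b) adapts [3, Theorem 16]. In both we also need control over the sets that are conjectured.

**Lemma 6** *Let $\mathbf M$ be a learner and let $V$ be cofinite.*

(a) *There is a conservative learner that conjectures only subsets of $V$ and identifies every infinite $L\subseteq V$ identified by $\mathbf M$.*

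(b) *For each cofinite $U\supseteq V$ there is a learner that conjectures only $U$ and subsets of $V$, identifies every $L\subseteq V$ identified by $\mathbf M$, and abandons $e$ on input $\eta$ only if $W_e=U$ or $\mathrm{content}(\eta)\not\subseteq W_e$.*

**Proof.** For finite $F$, say that $(F,s)$ *refutes* $\sigma$ if some $\tau\in\mathrm{seg}(F)$ satisfies $\tau\supseteq\sigma$, $|\tau|\le s$ and $\mathbf M(\tau)\ne\mathbf M(\sigma)$. This is decidable and monotone in $F$ and $s$. Put $E_{\sigma,s}=W_{\mathbf M(\sigma),s}\cap V$, and call $s$ *bad* for $\sigma$ if $(E_{\sigma,s},s)$ refutes $\sigma$.

For (a), let

$$W_{f(\sigma)}=\bigcup\{E_{\sigma,s}:s\text{ is not bad for }\sigma\},\qquad \ell(\eta)=\max(\mathrm{content}(\eta)\cup\{0\}).$$

For (b), let $\ell(\eta)=|\eta|$ and

$$W_{f(\sigma)}=\begin{cases}U&\text{if some }s\text{ is bad for }\sigma,\\ W_{\mathbf M(\sigma)}\cap V&\text{otherwise.}\end{cases}$$

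In both cases the sets are uniformly r.e., so $f$ can be taken recursive.

The new learner maintains a candidate $\sigma$ and outputs $f(\sigma)$. On input $\eta$ it keeps the candidate unless $(\mathrm{content}(\eta),\ell(\eta))$ refutes it. Initially, and after each refutation, it takes the first unrefuted sequence in $\mathrm{seg}(\mathrm{content}(\eta))$, with respect to a fixed enumeration of all sequences. One exists, since $\#^{\ell(\eta)}$ is unrefuted.

Let $T$ be a text for a language $L$ as in the statement. Then $\ell(T[n])$ is nondecreasing and unbounded. A locking sequence for $\mathbf M$ on $L$ is never refuted, and once its content has appeared no later sequence in the enumeration is newly chosen. Refutations are permanent, so the candidates converge to some $\sigma$. This $\sigma$ is stabilizing and hence locking. No $s$ is bad for it, and $W_{f(\sigma)}=L$.

Finally, suppose that $\sigma$ is refuted on input $\eta$ and that $\mathrm{content}(\eta)\subseteq W_{f(\sigma)}$.

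In (a), the content of $\eta$ is nonempty, since nothing is refuted when $\ell(\eta)=0$. It is contained in $E_{\sigma,s}$ for some $s$ that is not bad. But then $s\ge\ell(\eta)$, so $s$ is bad, a contradiction.

In (b), if no $s$ were bad, the content of $\eta$ would be contained in $E_{\sigma,s}$ for all large $s$, and these $s$ would be bad. Hence $W_{f(\sigma)}=U$. ∎

**Theorem 7** *Let $1\le a\le b$ and $1\le c\le d$. If $(a,b)\preceq(c,d)$ and $(a,b-a)\preceq(c,d-2c)$, then every $\mathcal L\in[a,b]\mathbf{TxtEx}$ is in $[c,d]\mathbf{NUShTxtEx}$. Moreover, the team can be chosen so that no member abandons a correct index on a text for a language in $\mathcal L$.*

**Proof.** Take $m$ from Lemma 5. For each $P\subseteq B_m$ we construct a team of $d$ members with three properties.

1. It $[c,d]$-learns $\mathcal L_P$.
2. Every set it conjectures is a subset of $V_P$ or is not in $\mathcal L$.
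3. A member abandons $e$ on input $\eta$ only if $W_e\notin\mathcal L$ or $\mathrm{content}(\eta)\not\subseteq W_e$.

Suppose that (A) holds. Since $(a,b)\preceq(c,d)$, there is a $[c,d]$-team for $\mathcal L_P$. Apply Lemma 3(b) to it, and then apply Lemma 6(b) to each member, with the sets $V_P$ and $U$.

Suppose instead that (B) holds. If $\mathcal L_P\subseteq\{V_P\}$, all members output a fixed index for $V_P$. Otherwise $\mathcal L_P-\{V_P\}$ is a nonempty class in $[c,d-2c]\mathbf{TxtEx}$. Lemmas 3(b) and 6(a) give $d-2c$ conservative learners, conjecturing only subsets of $V_P$, such that each infinite language in this class is identified by at least $c$ of them. Add $c$ members that output a fixed index for $V_P$. Add another $c$ that output, on input $\eta$, a canonical index for $\mathrm{content}(\eta)\cap V_P$. Properties 1–3 hold in all cases.

There are only finitely many $P$, so these teams can be combined into one. On input $\eta$, its $j$-th member outputs the conjecture on $\eta$ of the $j$-th member of the team for $P=\mathrm{content}(\eta)\cap B_m$.

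On a text for $L\in\mathcal L$, the set $P$ converges to $L\cap B_m$, and property 1 gives $c$ successes. Suppose that a member outputs an index for $L$ at some point. By property 2, $L\subseteq V_P$ for the current $P$, so $P$ never changes again. By property 3, the index is never abandoned. ∎

## 4 The Matching Lower Bound

Say that $\mathbf M$ *overshoots* on $\sigma$ if $\mathrm{content}(\sigma)\subset W_{\mathbf M(\sigma)}$. This is an r.e. condition. If many members of a team overshoot at once, one of them can be forced to retreat. The next lemma deals with the opposite situation.

Its proof assigns members to a small number of slots. The difficulty is that overshooting is discovered with arbitrary delay. A correct member whose enumeration is slow must not be evicted infinitely often by divergent members.

**Lemma 8** *For all learners $\mathbf M_1,\ldots,\mathbf M_q$ and all $k\ge0$ there are learners $\mathbf N_1,\ldots,\mathbf N_k$ with the following property. Let $T$ be a text for an infinite language $L$ such that, for almost all $s$, at most $k$ of the $\mathbf M_i$ overshoot on $T[s]$. Then at least as many of the $\mathbf N_j$ as of the $\mathbf M_i$ converge on $T$ to an index for $L$.*

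**Proof.** Let $O_s$ be the set of members that overshoot on $T[s]$. An *event* is a pair $(s,X)$ with $\emptyset\ne X\subseteq O_s$ and $|X|\le k$. While reading $T$, we enumerate the events, each exactly once.

We maintain slots $1,\ldots,k$, initially empty. A slot holds at most one member, and a member occupies at most one slot. When $(s,X)$ is enumerated, go through $X$ in order of seniority at $T[s]$, starting with the most senior. The *target* of $x\in X$ is

$$k-|\{y\in X:y\text{ is junior to }x\}|.$$

If $x$ occupies a slot whose number is at most its target, it stays there. Otherwise it moves to its target and evicts any occupant. The learner $\mathbf N_j$ outputs the current conjecture of the current occupant of slot $j$, or $0$ if the slot is empty.

Let $G$ be the set of members that converge on $T$ to an index for a superset of $L$. It suffices to show that each member of $G$ eventually stays in one slot. We may assume $G\neq\emptyset$. Put $h=\limsup_s|O_s|\le k$. For all large $s$ the following hold.

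- $|O_s|\le h$.
- $G\subseteq O_s$, because $L$ is infinite.
- No convergent member outside $G$ is in $O_s$.
- All convergent members have made their last mind change and are senior to all divergent members.

So there is a fixed ordering $g_1,\ldots,g_p$ of $G$ with which the seniority order of $O_s$ begins for all large $s$. Only finitely many events have smaller $s$, and we consider the time after they have been processed.

From then on, the target of $g_r$ is always at least $k-h+r$. It equals $k-h+r$ in every event with $|X|=h$. There are infinitely many such events, and each of them involves all of $G$. The target of a member junior to $g_r$ is always greater than $k-h+r$.

We show by induction on $r$ that $g_r$ settles in a slot numbered at most $k-h+r$. Suppose that $g_1,\ldots,g_{r-1}$ have settled. After its turn in the next event of size $h$, the member $g_r$ occupies such a slot. It does not move again, because its target is never smaller than the number of this slot. It is not evicted either, because only its juniors still move, and they move to slots with greater numbers. This completes the induction. ∎

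We now give the diagonalization. The class will contain $\mathbb N$, which ties up $c$ members of any opposing team. If more than $d-2c$ of the others overshoot together, we put the current finite set and one abandoned conjecture into the class. If this never happens, we put in a copy of a class that is too hard for $d-2c$ members. The abandoned conjecture is chosen by the opponent and may lie in a region needed against another team. A finite injury construction resolves these conflicts.

**Theorem 9** *Let $1\le a\le b$ and $1\le c\le d$. If $(a,b-a)\not\preceq(c,d-2c)$, then $[a,b]\mathbf{TxtEx}\not\subseteq[c,d]\mathbf{NUShTxtEx}$.*

**Proof.** Fix $\mathcal C\in[a,b-a]\mathbf{TxtEx}-[c,d-2c]\mathbf{TxtEx}$. This class is nonempty, so $b-a\ge a$. Let $\mathit{team}_0,\mathit{team}_1,\ldots$ effectively list all $d$-tuples of partial recursive maps from sequences to indices. When $e$ is understood, the members of $\mathit{team}_e$ are called $\mathbf M_1,\ldots,\mathbf M_d$. A partial map overshoots only where it is defined.

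*Traps.* Call $e$ *ready at $n$* if there are a sequence $\sigma$ with content $B_n$ and length at most $2n$, and a set $I\subseteq\{1,\ldots,d\}$ of size $c$, such that for all $i\in I$:

- $\mathbf M_i(\sigma)$ is defined and $n\in W_{\mathbf M_i(\sigma)}$;
- there is no $\tau\supseteq\sigma$ on which $\mathbf M_i$ is defined with a different value.

Readiness is decidable with oracle $K$. If $e$ is ready at $n$, fix the first such $\sigma$ and $I$.

A *trap* for $(e,n)$ is an extension $\tau\in\mathrm{seg}(\mathbb N-\{n\})$ of $\sigma$ on which more than $d-2c$ members outside $I$ overshoot. The oracle $K$ decides whether a trap exists. If so, fix the first trap $\tau$ found and put $D_{e,n}=\mathrm{content}(\tau)$. Note that $D_{e,n}\in\mathcal R_n$. With oracle $K$, compute the set $J$ of members outside $I$ that overshoot on $\tau$. The sets $W_{\mathbf M_i(\tau)}$ with $i\in J$ are the *threats* of $(e,n)$.

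Next search for $i\in J$ and $r\in\mathbb N$ such that $\mathbf M_i(\tau\#^r)$ is an index for $D_{e,n}$. Each pair can be tested with oracle $K$, since $D_{e,n}$ is an explicitly given finite set. If the search ends, put $H_{e,n}=W_{\mathbf M_i(\tau)}$ for the first pair found. Otherwise $H_{e,n}$ is undefined. The allocation below does not wait for this search.

*Allocation of the regions.* At any time each $e$ is either *idle* or *based* at some number. Initially all are idle. At stage $n$, a number $e\le n$ *requires attention* if either

(α) $e$ is idle and ready at $n$; or

(β) $e$ is based at some $m<n$, the pair $(e,m)$ has a trap, and one of its threats lies in $\mathcal R_n$.

If no number requires attention, $\mathcal R_n$ has no owner. Otherwise the least such $e$ *acts*. All greater numbers become idle, and in case (α) the number $e$ becomes based at $n$. In both cases the *owner* of $\mathcal R_n$ is $(e,m)$, where $m$ is the base of $e$. Every stage is a terminating computation with oracle $K$.

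The class $\mathcal L$ consists of $\mathbb N$ and the following languages from each region $\mathcal R_n$.

- If $\mathcal R_n$ has no owner, it contributes nothing.
- If its owner has no trap, it contributes $\mathcal C^{(n)}$.
- If its owner $(e,m)$ has a trap, it contributes those of $D_{e,m}$ and $H_{e,m}$ that are defined and lie in $\mathcal R_n$.

*The class is in $[a,b]\mathbf{TxtEx}$.* Let $a$ members always output a fixed index for $\mathbb N$. On a text for any other language in $\mathcal L$, the remaining $b-a$ members find in the limit its region $\mathcal R_n$, the owner $(e,m)$, and whether there is a trap.

If there is none, they run the team for $\mathcal C^{(n)}$. If there is one, they also find $D_{e,m}$ in the limit. Each of them outputs a canonical index for $D_{e,m}$ when the content of the input equals this set. Otherwise it outputs the current approximation to the index for $H_{e,m}$. If the language presented is $H_{e,m}$, then the search defining it terminates and $D_{e,m}\subset H_{e,m}$. So in the trap case all $b-a\ge a$ members succeed.

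*The class is not in $[c,d]\mathbf{NUShTxtEx}$.* By induction, every $e$ acts finitely often. Indeed, after all smaller numbers have stopped acting, $e$ acts at most once by (α) and at most $d$ times by (β).

Assume that $\mathit{team}_e$ consists of total learners and $[c,d]$-learns $\mathcal L$ non U-shapedly. By Lemma 3(a), some $\rho$ is locking on $\mathbb N$ for $c$ members. For all large $n$, the sequence $\rho\,0\,1\cdots(n-1)$ shows that $e$ is ready at $n$. Hence $e$ becomes based at some stage $m$ after which no smaller number acts. Let $\sigma$ and $I$ be the witnesses fixed for $(e,m)$. On all extensions of $\sigma$, the members in $I$ conjecture sets containing $m$. None of these sets lies in $\mathcal R_m$.

(Case 1) The pair $(e,m)$ has no trap.

Then $d-2c\ge0$, since otherwise $\sigma$ itself would be a trap. Also $\mathcal C^{(m)}\subseteq\mathcal L$. Let $T$ be a text for some $L\in\mathcal C^{(m)}$. Then $\sigma T$ is a text for the infinite set $L$, and at least $c$ members outside $I$ succeed on it. On each of its prefixes extending $\sigma$, at most $d-2c$ members outside $I$ overshoot.

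Apply Lemma 8 to the members outside $I$ with $k=d-2c$, and prefix $\sigma$ to the input of the resulting learners. At least $c$ of them succeed on every such $T$. So $\mathcal C^{(m)}$, and hence $\mathcal C$, is in $[c,d-2c]\mathbf{TxtEx}$. This contradicts the choice of $\mathcal C$.

(Case 2) The pair $(e,m)$ has a trap.

Let $\tau$ be the fixed trap. The set $D=D_{e,m}$ is in $\mathcal L$, so at least $c$ members converge to an index for $D$ on the text $\tau\#\#\cdots$. None of them is in $I$. Only $d-c-|J|<c$ members lie outside $I\cup J$, so one of them is in $J$. Thus the search for $H=H_{e,m}$ ends, say with the pair $(i,r)$.

Since $H\supseteq B_m$, either $H=\mathbb N$ or $H\in\mathcal R_n$ for some $n\ge m$. In the latter case $(e,m)$ owns $\mathcal R_n$, by (α) if $n=m$ and by (β) if $n>m$. In either case $H\in\mathcal L$.

Extend $\tau\#^r$ to a text for $H$. On this text $\mathbf M_i$ conjectures $H$ at $\tau$ and the different set $D$ at $\tau\#^r$. This contradicts the assumption that the team is non U-shaped. ∎

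**Proof of Theorem 2.** The two conditions are sufficient by Theorem 7. The first is necessary by Definition 1, and the second by Theorem 9. ∎

## 5 Optimal Team Sizes

**Corollary 10** *For $1\le a\le b$, we have $[a,b]\mathbf{NUShTxtEx}=[a,b]\mathbf{TxtEx}$ if and only if $a/b>1/2$.*

**Proof.** By Theorem 2, equality is equivalent to $(a,b-a)\preceq(a,b-2a)$. This holds trivially if $b<2a$. If $b\ge2a$, it fails by Lemma 4, since $a\lfloor(b-a)/a\rfloor>b-2a$. ∎

**Corollary 11** *For $b\ge2$ and $1\le c\le d$, we have $[1,b]\mathbf{TxtEx}\subseteq[c,d]\mathbf{NUShTxtEx}$ if and only if $d\ge c(b+1)$.*

**Proof.** The inclusion implies $d-2c\ge c(b-1)$ by Theorem 2 and Lemma 4. Conversely, if $d\ge c(b+1)$, both conditions of Theorem 2 follow by taking $c$ copies of each member. ∎

When $a$ does not divide $b$, we need a finer bound for ordinary teams than Lemma 4 gives. The following auxiliary proposition uses the splitting method of diagonalization familiar from [8], and we claim no novelty for that method. The diagonalizing team lets $a$ equal conjectures grow apart. It loses $a-1$ members on each resulting branch, and on some branch the opponent loses at least the same proportion.

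**Proposition 12** *Let $a,c\ge1$, $s\ge0$ and $w=c-\lfloor c/a\rfloor$. If $(a,a+s(a-1))\preceq(c,d)$, then $d\ge c+sw$.*

**Proof.** The inclusion implies $d\ge c$. Suppose that $c\le d<c+sw$. We construct a class that refutes the inclusion, using the list $\mathit{team}_e$ of $d$-tuples from Theorem 9.

Put $Q_r=\{\langle r,x\rangle:x\in\mathbb N\}$. For $1\le r\le s$, $1\le i\le a$ and each sequence $\sigma$, choose effectively a *marker* $\mu(r,i,\sigma)\in Q_r$ greater than all numbers in $\sigma$. Do this so that markers can be recognized and $(r,i,\sigma)$ can be decoded from them.

A *node of level $0$* is a one-element sequence $\langle0,e\rangle$. A *node of level $r\ge1$* is a sequence $\sigma\,\mu(r,i,\sigma)$ where $\sigma$ begins with some $\langle0,e\rangle$. In both cases the node works against $\mathit{team}_e$. For a node $\rho$ of level $r$, let

$$U(\rho)=\mathrm{content}(\rho)\cup Q_{r+1}\cup\cdots\cup Q_s.$$

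Say that $Y$ *fits* $\rho$ if $\mathrm{content}(\rho)\subseteq Y\subseteq U(\rho)$.

*The sets.* By downward induction on the level $r$ of $\rho$, we define uniformly r.e. sets $A_1(\rho),\ldots,A_a(\rho)$ that fit $\rho$. If $c+rw>d$, as is the case for $r=s$, all of them equal $\mathrm{content}(\rho)$. Otherwise put $\sigma_0=\rho$ and run the following stages $u=0,1,\ldots$

1. Enumerate $\mathrm{content}(\sigma_u)$ into all $A_i(\rho)$. Compute the set $I_u$ of the $c+rw$ most senior members of $\mathit{team}_e$ at $\sigma_u$.
2. For each $i$, let $\rho_{u,i}=\sigma_u\,\mu(r+1,i,\sigma_u)$ and start copying $A_1(\rho_{u,i})$ into $A_i(\rho)$. In parallel, search for an extension $\tau\in\mathrm{seg}(U(\rho))$ of $\sigma_u$ on which a member of $I_u$ has a different output than on $\sigma_u$.
3. If $\tau$ is found, stop copying. Let $\sigma_{u+1}$ be $\tau$ followed by all numbers enumerated so far into any $A_i(\rho)$, and go to the next stage.

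*The languages.* For each total $\mathit{team}_e$ we follow a path of nodes $\rho^0=\langle0,e\rangle,\rho^1,\ldots$, with $\rho^r$ of level $r$. We maintain a set $Z_r$ of $rw$ members, starting with $Z_0=\emptyset$. For each member of $Z_r$, the sequence $\rho^r$ is stabilizing on $U(\rho^r)$, and the set conjectured there does not fit $\rho^r$. At the node $\rho^r$ there are three cases.

(Case 1) $c+rw>d$. End the path with $L_e=\mathrm{content}(\rho^r)$. On the text $\rho^r\#\#\cdots$, at most $d-rw<c$ members succeed.

(Case 2) There are infinitely many stages. All $A_i(\rho^r)$ then equal the content of the text $\bigcup_u\sigma_u$. End the path with this set as $L_e$. Fewer than $c+rw$ members converge on this text. Otherwise, for large $u$, the set $I_u$ would consist of members that have made their last mind change, contrary to the choice of $\tau$. The $rw$ members of $Z_r$ converge to wrong indices, so fewer than $c$ members succeed.

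(Case 3) There is a last stage $u$. Then $\sigma_u$ is stabilizing on $U(\rho^r)$ for all members of $I_u$. Choose $c$ members of $I_u-Z_r$. Say that one of them *follows $i$* if the set it conjectures on $\sigma_u$ contains $\mu(r+1,i,\sigma_u)$ and none of the other $a-1$ markers of this stage. Some $i$ has at most $\lfloor c/a\rfloor$ followers. Put $\rho^{r+1}=\rho_{u,i}$ for this $i$.

Every set fitting $\rho^{r+1}$ fits $\rho^r$, contains the $i$-th marker, and omits the others. So adding $w$ of the chosen members that do not follow $i$ to $Z_r$ gives a suitable $Z_{r+1}$. Note also that $A_i(\rho^r)=A_1(\rho^{r+1})$.

The path ends at some level $r\le s$ with $L_e=A_1(\rho^r)=\cdots=A_a(\rho^r)$. The class of all these $L_e$ is not in $[c,d]\mathbf{TxtEx}$.

*The team.* We use $a$ members of level $0$ and $a-1$ members of each level $j=1,\ldots,s$. Those of level $0$ wait for a datum $\langle0,e\rangle$ and output indices for $A_1(\rho),\ldots,A_a(\rho)$, where $\rho=\langle0,e\rangle$. Those of level $j$ decode a node $\rho$ from the greatest element of $Q_j$ seen so far and output indices for $A_2(\rho),\ldots,A_a(\rho)$. When no node is available, they output $0$.

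Suppose that the path for $L_e$ ends at level $r$. The set $L_e$ fits every node on the path. Hence, on any text for $L_e$, the members of each level $j\le r$ converge to the indices belonging to $\rho^j$. If $r=0$, this gives $a$ successes.

If $r>0$, the $a-1$ members of level $r$ succeed. In addition, $L_e=A_1(\rho^r)=A_i(\rho^{r-1})$ for some $i$. If $i\ge2$ or $r=1$, a member of level $r-1$ converges to this set. Otherwise repeat the argument one level lower. This yields one further success, so the class is in $[a,a+s(a-1)]\mathbf{TxtEx}$. ∎

Let $\nu(a,b)$ be the least $d$ with $[a,b]\mathbf{TxtEx}\subseteq[a,d]\mathbf{NUShTxtEx}$. Part (b) of the next theorem uses the result of Jain and Sharma [8] that $[a,b]\mathbf{TxtEx}=[1,1]\mathbf{TxtEx}$ whenever $2/3<a/b\le1$.

**Theorem 13** *Let $a\ge1$.*

(a) *Suppose that $b=2a+s(a-1)+ta$ with $s,t\in\mathbb N$; this includes every $b\ge a^2-a+2$. Then $[a,b]\mathbf{TxtEx}\subseteq[c,d]\mathbf{NUShTxtEx}$ implies $c/d\le a/(a+b)$, and $\nu(a,b)=a+b$.*

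(b) *If $2a\le b<5a/2$, then $\nu(a,b)=3a$.*

**Proof.** (a) Every integer at least $(a-1)(a-2)$ is a nonnegative integer combination of $a-1$ and $a$. This gives the stated range of $b$.

Assume the inclusion. Theorem 2 and $t$ applications of Lemma 4 give

$$(a,a+s(a-1))\preceq(c,d-(t+2)c).$$

By Proposition 12,

$$d\ \ge\ (t+3)c+s\,\frac{c(a-1)}{a}\ =\ \frac{c(a+b)}{a}.$$

Taking $c=a$ gives $\nu(a,b)\ge a+b$. The reverse inequality is [3, Proposition 29], and it also follows directly from Theorem 2.

(b) Here $2/3<a/(b-a)\le1$, so $(a,b-a)\preceq(a,a)$. Also $(a,b)\preceq(a,3a)$, since $b\le3a$. Theorem 2 gives $\nu(a,b)\le3a$. Conversely, $(a,b-a)\preceq(a,d-2a)$ requires $d-2a\ge a$. ∎

**Remark 14** The simulation of Theorem 7 can be better than first shrinking the team and then adding members as in [3]. Dropping a member shows $(2,4)\preceq(1,3)$ and $(2,2)\preceq(1,1)$. Hence

$$[2,4]\mathbf{TxtEx}\subseteq[1,3]\mathbf{NUShTxtEx}.$$

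The other route would require $(2,4)\preceq(1,2)$, which is false [8].

## 6 Summary and Final Discussion

We have established the following, for $1\le a\le b$ and $1\le c\le d$.

- $[a,b]\mathbf{TxtEx}\subseteq[c,d]\mathbf{NUShTxtEx}$ if and only if $(a,b)\preceq(c,d)$ and $(a,b-a)\preceq(c,d-2c)$.
- $[a,b]\mathbf{NUShTxtEx}=[a,b]\mathbf{TxtEx}$ if and only if $a/b>1/2$.
- For $b\ge2$, $[1,b]\mathbf{TxtEx}\subseteq[c,d]\mathbf{NUShTxtEx}$ if and only if $c/d\le1/(b+1)$.
- $\nu(a,b)=a+b$ for $b\ge a^2-a+2$, and $\nu(a,b)=3a$ for $2a\le b<5a/2$.

In particular, for $a\le3$ and $b\ge2a$ the bound of [3] is optimal with the single exception $\nu(3,7)=9$.

The cost appears abruptly at ratio $1/2$. An $[a,2a-1]$-team needs no additional member, while an $[a,2a]$-team may need $a$ of them. The proofs explain this. With $2a$ members a team can first afford both to learn $\mathbb N$ and to learn the conjectures that its opponents abandon.

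Theorem 2 reduces the simulation of arbitrary teams by non U-shaped ones to the inclusion problem for ordinary teams. We have not solved the latter problem in general, and we do not characterize the inclusions between two non U-shaped criteria.

Our lower bound uses the definition of [3], under which even an unsuccessful member may not leave a correct conjecture. If only successful members are constrained, there is no cost [3, Section 7]. An intermediate requirement would allow any member to leave a correct conjecture, provided it never returns to one. We leave the cost of that requirement open.

## References

[1] Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.

[2] Ganesh Baliga, John Case, Wolfgang Merkle, Frank Stephan and Rolf Wiehagen. When unlearning helps. *Information and Computation*, 206:694–709, 2008.

[3] Lorenzo Carlucci, John Case, Sanjay Jain and Frank Stephan. Non U-shaped vacillatory and team learning. *Journal of Computer and System Sciences*, 74:409–430, 2008. Conference version in *Algorithmic Learning Theory (ALT 2005)*, pages 241–255. Theorem numbers refer to the authors' full-length manuscript.

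[4] John Case and Timo Kötzing. Strongly non-U-shaped learning results by general techniques. In *Proceedings of the 23rd Conference on Learning Theory (COLT)*, 2010.

[5] Moses Charikar, Chirag Pabbaraju and Ambuj Tewari. A characterization of list language identification in the limit. arXiv:2511.04103, 2025.

[6] Mark Fulk, Sanjay Jain and Daniel Osherson. Open problems in "Systems That Learn". *Journal of Computer and System Sciences*, 49:589–604, 1994.

[7] E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[8] Sanjay Jain and Arun Sharma. Computational limits on team identification of languages. *Information and Computation*, 130:19–60, 1996.

[9] Sanjay Jain and Arun Sharma. Generalization and specialization strategies for learning r.e. languages. *Annals of Mathematics and Artificial Intelligence*, 23:1–26, 1998.

[10] Daniel Osherson, Michael Stob and Scott Weinstein. *Systems that Learn*. MIT Press, 1986.

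[11] Carl H. Smith. The power of pluralism for automatic program synthesis. *Journal of the ACM*, 29:1144–1165, 1982.
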